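# Sharp conditions for universal approximation by radial basis function neural networks of Hankel translates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marrero proved that radial basis function neural networks of Hankel translates of order $\mu>-1/2$ have the universal approximation property when $z^{-\mu-1/2}\sigma(z)$ is a.e. continuous, locally essentially bounded and not an even polynomial, where $\sigma$ is the activation function. We remove both continuity and boundedness. For $\mu\ge1/2$, nonpolynomiality characterizes universality among all locally integrable functions on $(0,\infty)$. For $|\mu|<1/2$, the same holds among those that belong locally to the Lorentz space $L^{2/(2\mu+1),1}$ outside a countable closed set, and both the Lorentz space and the countability are optimal. We also show that a set of widths serves for every nonpolynomial continuous activation function exactly when it has a finite accumulation point or infinite Beurling–Malliavin density. Such sets serve for a large class of discontinuous, unbounded activation functions as well.

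**Keywords:** universal approximation property; RBF; Hankel translation; nonpolynomiality; Lorentz space; Beurling–Malliavin density

**Mathematics Subject Classification:** 41A30, 46F12, 42A65

## 1. Introduction

### 1.1. Radial basis function neural networks and universal approximation

A radial basis function neural network (RBFNN) [1] on $\mathbb R^d$ computes a finite sum

$$\sum_{i=1}^N w_i\,h\left(\frac{\|\mathbf x-\mathbf z_i\|}{\theta_i}\right).\tag{1.1}$$

A basic problem is to decide for which activation functions $h$ these sums approximate every continuous function uniformly on compact sets. This is the *universal approximation property* (UAP). Park and Sandberg [2] gave sufficient conditions for integrable kernels. After Leshno et al. [3] had identified nonpolynomiality as the decisive condition for ridge networks, Pinkus [4] obtained the corresponding result for continuous radial kernels. Liao et al. [5] treated kernels that are a.e. continuous and locally essentially bounded.

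### 1.2. RBFNNs of Hankel translates

Throughout, $I=(0,\infty)$, $\mu>-1/2$, and

$$\alpha=\mu+1/2.$$

Let $\tau_s$ be the Hankel translation of order $\mu$, recalled in Section 2, and put $(\lambda_r\sigma)(x)=\sigma(rx)$. The *RBFNNs of Hankel translates* with activation function $\sigma$ form the space

$$\mathcal S_1(\sigma)=\operatorname{span}\{\tau_s(\lambda_r\sigma):s,r\in I\},$$

where $s$ is called a *centroid* and $r$ a *width*. Following the work of Arteaga and Marrero on Delsarte translates [6], Marrero [7] characterized the UAP of these networks for continuous $\sigma$. The most general result known to us is [8, Theorem 4.6]: if $x^{-\alpha}\sigma(x)$ is a.e. continuous and essentially bounded on every $(0,c)$, then the UAP holds if, and only if, $x^{-\alpha}\sigma(x)$ is not an even polynomial.

### 1.3. A glossary of function spaces

Functions are real and Borel measurable unless stated otherwise. We write $|E|$ for Lebesgue measure and $dm(x)=x^{2\alpha}dx$. To an activation function $\sigma$ we always attach

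$$f(x)=x^{-\alpha}\sigma(x),\qquad F(u)=f(\sqrt u).$$

The first three items below follow [8].

- $\|v\|_{\mu,\infty,c}=\operatorname{ess\,sup}_{0<x<c}|x^{-\alpha}v(x)|$, and $L^\infty_{\mu,\ell}$ consists of those $v$ for which this is finite for all $c\in I$.
- $C_{\mu,c}=x^\alpha C[0,c]$ and $C_\mu=x^\alpha C[0,\infty)$, with the topologies given by these seminorms.
- $\pi_\mu=\operatorname{span}\{x^{2k+\alpha}:k\in\mathbb N_0\}$. Membership is understood up to null sets.
- For a bounded set $E\subset I$, let
$$[g]_E=\begin{cases}\displaystyle\int_E|g(u)|\,u^{\alpha-1}du,&\alpha\ge1,\\[2mm]\displaystyle\int_0^\infty|\{u\in E:|g(u)|>y\}|^\alpha\,dy,&\alpha<1.\end{cases}$$
For compact $E\subset I$, finiteness of $[g]_E$ means $g\in L^1(E)$ in the first case and $g\in L^{1/\alpha,1}(E)$ in the second. This property is preserved by finite unions, bounded multipliers and bi-Lipschitz changes of variable.
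- $X_\mu$ is the class of those $\sigma$ with $[F]_{(0,b)}<\infty$ for all $b\in I$. It contains $L^\infty_{\mu,\ell}$.
- The *singular set* $\Sigma_\mu(\sigma)$ consists of the points of $I$ having no neighborhood $E$ with $[\sigma]_E<\infty$. It is closed in $I$. It is empty if $\sigma\in X_\mu$, and also if $\mu\ge1/2$ and $\sigma\in L^1_{\rm loc}(I)$.

**Definition 1.1.** A function $\sigma\in L^1_{\rm loc}(I)$ is *universal* if, for all $u\in C_\mu$, $c\in I$ and $\varepsilon>0$, there is $v\in\mathcal S_1(\sigma)$ with $\|u-v\|_{\mu,\infty,c}<\varepsilon$.

Local integrability on $I$ is needed for the integrals defining the translates to exist. It imposes no restriction at the origin.

### 1.4. Structure and main results

Section 2 collects preliminaries, and Section 3 shows that almost all Hankel translates of a function in $X_\mu$ are continuous. The main results come next.

1. If $\sigma\in L^1_{\rm loc}(I)$ and $\Sigma_\mu(\sigma)$ is empty or has an isolated point, then $\sigma$ is universal if, and only if, $\sigma\notin\pi_\mu$ (Theorem 4.3). This contains [8, Theorem 4.6] and settles the problem for $\mu\ge1/2$. A version for approximation in the mean is Theorem 4.6.
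2. For $|\mu|<1/2$, every other closed subset of $I$ is the singular set of a nonpolynomial function that is not universal. Moreover, $L^{1/\alpha,1}$ cannot be replaced by any larger rearrangement invariant space (Theorem 5.2).
3. The sets of centroids and widths that suffice for all $\sigma\in C_\mu\setminus\pi_\mu$ are characterized, and the same sets of widths suffice for all $\sigma\in X_\mu\setminus\pi_\mu$ (Theorem 6.2).

Several ideas are borrowed. The duality argument goes back to Cybenko [9], the use of small dilations to [3], and the use of mean-periodic functions for restricted dilations to Pinkus [4], [10, Section 3]. The space $L^{1/\alpha,1}$ is the known endpoint space for the maximal Hankel translation operator: see Leckband [11] for $\mu=0$ and Nowak, Roncal and Szarek [12, Theorem B] in general. We prove directly the local estimate that we need. Infinite Beurling–Malliavin density also governs a different completeness problem, for translates in $L^1(\mathbb R)$ [13].

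## 2. Preliminaries: the Hankel translation and the Bessel operator

For $0\le a\le b$, define the mean

$$A_{a,b}F=\frac1{B(\alpha,\alpha)}\int_0^1F\big(a+(b-a)v\big)[v(1-v)]^{\alpha-1}dv,$$

and, for $x,t\ge0$, set

$$T_tf(x)=A_{(x-t)^2,(x+t)^2}F.\tag{2.1}$$

Thus $T_tf(x)=T_xf(t)$ and $T_tf(0)=f(t)$. For $x,t>0$, a change of variable gives $T_tf(x)=\int f(z)K(x,t,z)\,dm(z)$, where

$$K(x,t,z)=C_\alpha(xtz)^{1-2\alpha}\big[(z^2-(x-t)^2)((x+t)^2-z^2)\big]^{\alpha-1}\tag{2.2}$$

for $|x-t|<z<x+t$, and $K=0$ otherwise. This kernel is symmetric in its three variables and has $m$-integral one in each.

With $c_\mu=2^\mu\Gamma(\mu+1)$, the Delsarte kernel of [8, Section 2] is $D_\mu=c_\mu^{-1}(xtz)^\alpha K$, and the Hankel translation is $(\tau_t\sigma)(x)=\int\sigma(z)D_\mu(x,t,z)\,dz$. Hence

$$x^{-\alpha}\tau_s(\lambda_r\sigma)(x)=c_\mu^{-1}(rs)^\alpha\,T_{rs}f(rx).\tag{2.3}$$

Our problem is therefore one of unweighted approximation by the functions $x\mapsto T_tf(rx)$.

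By symmetry of $K$ and Tonelli's theorem, nonnegative $f$ and $\varphi$ satisfy

$$\int T_tf(y)\,\varphi(t)\,dm(t)=\int f\,T_y\varphi\,dm\qquad(y\ge0).\tag{2.4}$$

Let $\varphi$ be bounded and supported in a compact set $Q\subset[0,\infty)$. Then $|T_y\varphi|\le\sup|\varphi|$, and $T_y\varphi$ vanishes outside $Q_y=\{z\ge0:\operatorname{dist}(z,Q)\le y\}$. In particular,

$$\int_QT_t|f|(y)\,dm(t)\le\int_{Q_y}|f|\,dm,\tag{2.5}$$

and (2.4) holds for signed $f$ and $\varphi$ when the right side of (2.5) is finite. Also, $T_y\varphi(z)=0$ for $z<\operatorname{dist}(y,Q)$. Taking $\varphi=1_Q$ with $y\notin Q$ in (2.4), we see that every translate of a function in $L^1_{\rm loc}(I)$ is defined a.e.

The Bessel operator $L=x^{-2\alpha}Dx^{2\alpha}D$ is formally symmetric with respect to $m$, and

$$Lx^\gamma=\gamma(\gamma+2\mu)x^{\gamma-2}.\tag{2.6}$$

Let $\omega$ be the probability measure on $[-1,1]$ proportional to $(1-v^2)^{\alpha-1}dv$. The normalized Bessel function

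$$j(w)=c_\mu w^{-\mu}J_\mu(w)=\int e^{iwv}d\omega(v)=\sum_{k\ge0}(-1)^k\kappa_kw^{2k}\qquad(\kappa_k>0)$$

satisfies $L[j(\xi\cdot)]=-\xi^2j(\xi\cdot)$ and the product formula $T_t[j(\xi\cdot)](x)=j(\xi t)j(\xi x)$ [14].

Denote by $\mathcal D$ the even functions in $C_c^\infty(\mathbb R)$, regarded also as functions on $[0,\infty)$. By Hankel inversion [15, Chapter 5], each $\varphi\in\mathcal D$ has the form $\varphi(z)=\int\psi(\xi)j(\xi z)\,dm(\xi)$, with $\psi$ bounded and rapidly decreasing. Consequently,

$$T_y\varphi(z)=\int\psi(\xi)j(\xi y)j(\xi z)\,dm(\xi).$$

This shows that $T_y\varphi(z)$ extends to a smooth function on $\mathbb R^2$, even in each variable. Applying $L$ or $T_t$ in either variable gives $T_y(L\varphi)(z)$ or $T_y(T_t\varphi)(z)$, respectively.

For real $w$, the remainder of the series of $j$ after the term $k=n$ is at most $\kappa_{n+1}w^{2n+2}$ in modulus. We thus obtain the Taylor–Delsarte formula

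$$T_y\varphi(z)=\sum_{k=0}^n\kappa_ky^{2k}L^k\varphi(z)+O(y^{2n+2}),\quad\text{uniformly in }z.\tag{2.7}$$

## 3. Continuity of the translates of discontinuous activation functions

**Lemma 3.1.** *For $0\le a<b$ we have $A_{a,b}|F|\le C(b-a)^{-\alpha}[F]_{(a,b)}$, where $C$ depends only on $\alpha$. If $\sigma\in X_\mu$, then $f$ is $m$-integrable on bounded sets.*

*Proof.* If $\alpha\ge1$, put $u=a+(b-a)v$ and use $[v(1-v)]^{\alpha-1}\le(u/(b-a))^{\alpha-1}$.

If $\alpha<1$, then $\int_E|u-u_0|^{\alpha-1}du\le(2/\alpha)|E|^\alpha$ for all $E$ and $u_0$. Integration over level sets gives

$$\int_E|g(u)|\,|u-u_0|^{\alpha-1}du\le\frac2\alpha\,[g]_E.\tag{3.1}$$

Use this with $u_0=a$ and $u_0=b$, together with $[v(1-v)]^{\alpha-1}\le2v^{\alpha-1}+2(1-v)^{\alpha-1}$.

In both cases, $\sigma\in X_\mu$ implies $\int_0^b|F(u)|u^{\alpha-1}du<\infty$. Since $dm=\frac12u^{\alpha-1/2}du$ for $u=x^2$, the last assertion follows. □

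**Lemma 3.2.** *Let $\sigma\in X_\mu$. Then $T_tf$ is continuous on $I$ for every $t\in I$, and on $[0,\infty)$ for a.e. $t\in I$.*

*Proof.* Both assertions are local, so we may assume that $F$ vanishes outside some $(0,\beta)$ and that $t^2<\beta$. Put $F_k=\max\{-k,\min\{F,k\}\}$. Then $[F-F_k]_{(0,\beta)}\to0$.

For $a<b$, the probability density on $(a,b)$ defining $A_{a,b}$ depends continuously on $(a,b)$ in $L^1(\mathbb R)$, by Scheffé's lemma. Hence $A_{a,b}F_k$ is continuous on $\{0\le a<b\}$. By Lemma 3.1, it converges to $A_{a,b}F$ locally uniformly there. This proves the first assertion.

It remains to show that $T_tf(x)\to f(t)$ as $x\to0+$, for a.e. $t$. The interval $(a,b)=((x-t)^2,(x+t)^2)$ contains $u=t^2$ and shrinks to it. If $\alpha\ge1$, the weight $[v(1-v)]^{\alpha-1}$ is bounded, so convergence holds whenever $u$ is a Lebesgue point of $F$.

Let $\alpha<1$, let $M$ be the uncentered Hardy–Littlewood maximal operator, and set

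$$E_y=\{|F|>y\},\qquad H_k(u)=\int_k^\infty\big(M1_{E_y}(u)\big)^\alpha dy.$$

Kolmogorov's inequality gives $\int_0^\beta(M1_E)^\alpha du\le C\beta^{1-\alpha}|E|^\alpha$. Thus $H_0$ is integrable on $(0,\beta)$, and $H_k\to0$ a.e. there.

Fix $u$ such that $H_k(u)\to0$ and $u$ is a Lebesgue point of every $F_k$. As $(a,b)$ shrinks to $u$, the functions $v\mapsto F_k(a+(b-a)v)$ converge boundedly and in measure to $F_k(u)$. So $A_{a,b}F_k\to F_k(u)$. Moreover, by Lemma 3.1,

$$A_{a,b}|F-F_k|\le C\int_k^\infty\left(\frac{|E_y\cap(a,b)|}{b-a}\right)^\alpha dy\le CH_k(u).$$

It follows that $\limsup|A_{a,b}F-F(u)|\le CH_k(u)+|F_k(u)-F(u)|$. Now let $k\to\infty$. □

## 4. Uniform approximation with locally integrable activation functions

For a nonzero finite signed measure $\nu$ on $[0,c]$, let $n(\nu)$ be the least $n\in\mathbb N_0$ with $\int x^{2n}d\nu\ne0$. It exists because the even polynomials are dense in $C[0,c]$. Two lemmas prepare the main theorem.

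**Lemma 4.1.** *Let $\varphi\in\mathcal D$ be supported in a compact set $Q\subset[0,\infty)$, and let $f$ be $m$-integrable on $Q_\delta$ for some $\delta>0$. Suppose that there are arbitrarily small $r>0$ for which*

$$\int T_tf(rx)\,d\nu(x)=0\tag{4.1}$$

*holds for a.e. $t\in Q$. Then $\int f\,L^{n(\nu)}\varphi\,dm=0$.*

*Proof.* Write $n=n(\nu)$ and take such an $r$ with $rc\le\delta$. Integrate (4.1) against $\varphi(t)\,dm(t)$. Estimate (2.5) justifies Fubini's theorem, and (2.4) and (2.7) give

$$0=\int_{Q_\delta}f(z)\int T_{rx}\varphi(z)\,d\nu(x)\,dm(z)=\kappa_nr^{2n}\int x^{2n}d\nu\int f\,L^n\varphi\,dm+O(r^{2n+2}).$$

Divide by $r^{2n}$ and let $r\to0$. □

**Lemma 4.2.** *Let $n\in\mathbb N_0$.*

*(i) Let $J\subset I$ be an open interval and $f\in L^1_{\rm loc}(J)$. If $\int fL^n\varphi\,dm=0$ for all $\varphi\in C_c^\infty(J)$, then $f$ agrees a.e. on $J$ with some $g\in C^\infty(I)$ such that $x^\alpha g\in X_\mu$.*

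*(ii) If $f$ is $m$-integrable on bounded sets and $\int fL^n\varphi\,dm=0$ for all $\varphi\in\mathcal D$, then $f$ agrees a.e. with an even polynomial.*

*Proof.* The case $n=0$ is trivial, so let $n\ge1$.

(i) The function $f$ is a distributional solution on $J$ of the Euler equation $x^{2n}L^nf=0$, and so agrees a.e. with a classical solution. By (2.6), the indicial roots are $2k$ and $2k-2\mu$, for $0\le k<n$, and none has multiplicity greater than two. Thus the solution is a linear combination $g$ of functions $x^\gamma$ and $x^\gamma\log x$ with $\gamma\ge-2\max\{\mu,0\}$.

Choose $\theta$ with $\max\{\mu,0\}<\theta<\alpha$. Then $g(\sqrt u)=O(u^{-\theta})$ as $u\to0+$. Since $[u^{-\theta}]_{(0,1)}<\infty$, we get $x^\alpha g\in X_\mu$.

(ii) We claim that every $\psi\in\mathcal D$ with $\int x^{2k}\psi\,dm=0$ for $0\le k<n$ belongs to $L^n\mathcal D$. The function

$$\chi(x)=x\int_0^1\psi(xv)v^{2\alpha}dv$$

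is smooth and odd. For $x>0$ it equals $x^{-2\alpha}\int_0^x\psi\,dm$, so it has compact support. Hence $\varphi(x)=-\int_x^\infty\chi(y)\,dy$ lies in $\mathcal D$, and $L\varphi=\psi$. Furthermore,

$$\int x^{2k+2}\psi\,dm=4(k+1)(k+1+\mu)\int x^{2k}\varphi\,dm.$$

So $\int x^{2k}\varphi\,dm=0$ for $0\le k<n-1$, and the claim follows by induction.

The functional $\psi\mapsto\int f\psi\,dm$ therefore vanishes on the common kernel of the $n$ functionals $\psi\mapsto\int x^{2k}\psi\,dm$. It is a linear combination of them, which proves (ii). □

**Theorem 4.3.** *Let $\sigma\in L^1_{\rm loc}(I)\setminus\pi_\mu$, and assume that $\Sigma_\mu(\sigma)$ is empty or has an isolated point. (This holds whenever $\Sigma_\mu(\sigma)$ is countable.) Then $\sigma$ is universal. More precisely, if $c\in I$ and $R\subset I$ has infimum zero, then those functions $\tau_s(\lambda_r\sigma)$, with $s\in I$ and $r\in R$, that belong to $C_{\mu,c}$ span a dense subspace of $C_{\mu,c}$.*

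*Conversely, no $\sigma\in\pi_\mu$ is universal.*

*Proof.* Suppose that the span is not dense. By (2.3) and the Hahn–Banach and Riesz theorems, some measure $\nu\ne0$ on $[0,c]$ satisfies (4.1) whenever $r\in R$, $t\in I$, and $x\mapsto T_tf(rx)$ is continuous on $[0,c]$.

Let $J$ be a component of $I\setminus\Sigma_\mu(\sigma)$ and let $\varphi\in C_c^\infty(J)$. Choose a compact interval $Q$ containing the support of $\varphi$, and $\delta>0$, with $Q_\delta\subset J$. By compactness, $\sigma1_{Q_\delta}\in X_\mu$. If $rc\le\delta$, then

$$T_tf(rx)=T_t(f1_{Q_\delta})(rx)\qquad(t\in Q,\ 0\le x\le c).$$

By Lemma 3.2, (4.1) holds for all such $r\in R$ and a.e. $t\in Q$. Lemmas 4.1 and 4.2(i) now show that

$$f=g_J\ \text{ a.e. on }J,\qquad\text{where } g_J\in C^\infty(I)\text{ and }x^\alpha g_J\in X_\mu.\tag{4.2}$$

Suppose that $z_0$ is an isolated point of $\Sigma_\mu(\sigma)$. Applying (4.2) to the two components adjacent to $z_0$, we find that $f$ is essentially bounded near $z_0$. This contradicts $z_0\in\Sigma_\mu(\sigma)$.

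Hence $\Sigma_\mu(\sigma)$ is empty, and (4.2) with $J=I$ gives $\sigma\in X_\mu$. Then $f$ is $m$-integrable on bounded sets and, by Lemma 3.2, (4.1) holds for every $r\in R$ and a.e. $t\in I$. Lemma 4.1 now applies to every $\varphi\in\mathcal D$, and Lemma 4.2(ii) yields $\sigma\in\pi_\mu$, a contradiction.

For the converse, let $F$ be a polynomial of degree at most $n$. In (2.1) its argument is $x^2+t^2+2xt(2v-1)$, and odd powers of $2v-1$ have mean zero. Thus every $T_tf(rx)$ is an even polynomial in $x$ of degree at most $2n$, and $\dim\mathcal S_1(\sigma)\le n+1$. □

**Corollary 4.4.** *In each of the following cases, $\sigma$ is universal if, and only if, $\sigma\notin\pi_\mu$:*

*(i) $\mu\ge1/2$ and $\sigma\in L^1_{\rm loc}(I)$;*

*(ii) $|\mu|<1/2$ and $\sigma\in L^{1/\alpha,1}_{\rm loc}(I)$, in particular if $\sigma\in L^q_{\rm loc}(I)$ for some $q>1/\alpha$;*

*(iii) $\mu>-1/2$ and $\sigma\in L^\infty_{\mu,\ell}$.*

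*Proof.* In each case the singular set is empty. □

**Remark 4.5.** Already (iii) has no analogue for standard translates, as an elementary example shows. Let $O\subset I$ be a dense open set of finite measure and take $h=1_O$. Every sum (1.1) equals $\sum w_i$ on a dense open subset of $\mathbb R^d$. On a ball, its distance in the essential supremum norm from a continuous function is therefore at least half the oscillation of that function. In contrast, $x^\alpha1_O(x)$ is universal for every $\mu>-1/2$.

The hypotheses on $\sigma$ in [8, Theorem 4.7] can be weakened too. For $q=1$, the next result covers all locally integrable activation functions and all $\mu>-1/2$.

**Theorem 4.6.** *Let $1\le q<\infty$, and let $\gamma$ be a positive Borel measure on $(0,c]$ with infinite support and $\int x^{\alpha q}d\gamma<\infty$. Assume that $\sigma\in L^1_{\rm loc}(I)$ has a singular set as in Theorem 4.3, or that $\sigma\in L^q_{\rm loc}(I)$. Then $\mathcal S_1(\sigma)\cap L^q(\gamma)$ is dense in $L^q(\gamma)$ if, and only if, $\sigma\notin\pi_\mu$.*

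*Proof.* If $\sigma\in\pi_\mu$, then $\mathcal S_1(\sigma)$ is finite dimensional, while $L^q(\gamma)$ is not.

Let $\sigma\notin\pi_\mu$. Division by $x^\alpha$ maps $L^q(\gamma)$ isometrically onto $L^q(\gamma_1)$, where $d\gamma_1=x^{\alpha q}d\gamma$ is finite. Since $C[0,c]$ is dense in $L^q(\gamma_1)$, the first case follows from Theorem 4.3.

In the second case, suppose that density fails. Some nonzero $g\in L^{q'}(\gamma_1)$ then gives a finite measure $d\nu=g\,d\gamma_1$ satisfying (4.1) whenever $T_tf(r\,\cdot)\in L^q(\gamma_1)$. For compact $Q\subset I$ and small $r$, Jensen's inequality and (2.5) give

$$\int_Q\int\big(T_t|f|(rx)\big)^q\,d\gamma_1(x)\,dm(t)\le\gamma_1((0,c])\int_{Q_{rc}}|f|^q\,dm<\infty.$$

So (4.1) holds for a.e. $t\in Q$. By Lemmas 4.1 and 4.2(i), $f$ agrees a.e. with a smooth function on $I$. Its singular set is then empty, which contradicts the first case. □

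## 5. Sharpness of the conditions on the activation function

In this section $|\mu|<1/2$, that is, $0<\alpha<1$. Let $Z\subset I$ be *perfect*: nonempty, closed in $I$, and without isolated points.

Every nonempty relatively open subset of $Z$ is uncountable, and $I\setminus Z$ has countably many components. Hence the points at which $Z$ accumulates from both sides are dense in $Z$. Fix a sequence $(z_n)$ of such points that is dense in $Z$ and takes each of its values infinitely often.

For a bounded, compactly supported function $\eta$, put

$$U^+\eta(y)=\int_{z<y}\eta(z)(y-z)^{\alpha-1}dz,\qquad U^-\eta(y)=\int_{z>y}\eta(z)(z-y)^{\alpha-1}dz.$$

Both functions are continuous, because the kernels are locally integrable. We use a condensation of singularities, arranged so that different nodes of a network cannot cancel each other.

**Lemma 5.1.** *Let $\eta_n\ge0$ be bounded functions with compact support in $I$, each constant on every component of $I\setminus Z$. Put $B_n=1+\sum_{k<n}\sup\eta_k$, and suppose that, for some $\delta_n\in(0,1/n)$:*

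*(a) $\eta_n$ is supported in $[z_n-1/n,z_n+1/n]$;*

*(b) $U^\pm\eta_n(y)\ge nB_n$ whenever $|y-z_n|\le\delta_n$;*

*(c) $\int\eta_n\,dm\le2^{-n}\min\{1,\delta_1,\dots,\delta_{n-1}\}$.*

*Let $f=\sup_n\eta_n$ and $\sigma=x^\alpha f$. Then $\sigma\in L^1_{\rm loc}(I)$ and $\Sigma_\mu(\sigma)=Z$. Moreover, for each $c\in I$, every $v\in\mathcal S_1(\sigma)$ with $\|v\|_{\mu,\infty,c}<\infty$ is a.e. a constant multiple of $x^\alpha$ on $(0,c)$. In particular, $\sigma\notin\pi_\mu$ and $\sigma$ is not universal.*

*Proof.* By (c), $f\in L^1(m)$. It is constant on each component of $I\setminus Z$, so $\Sigma_\mu(\sigma)\subset Z$. By (a), (b) and (3.1), each value of the sequence $(z_n)$ is a singular point. As the singular set is closed, it equals $Z$.

By (2.3), a nonzero $v\in\mathcal S_1(\sigma)$ can be written a.e. as

$$x^{-\alpha}v(x)=V(x)=\sum_{i=1}^Nw_i\,T_{t_i}f(r_ix),$$

with $w_i\ne0$ and distinct pairs $(r_i,t_i)$. For $0<x<c$, the $i$-th term only involves values of $f$ on $W_i=I\cap(t_i-r_ic,t_i+r_ic)$. If no $W_i$ meets $Z$, then $V$ is constant on $(0,c)$. We assume that $W_1$ meets $Z$ and prove that $V$ is essentially unbounded on $(0,c)$.

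Consider the $2N$ functions

$$e_i^+(x)=t_i+r_ix,\qquad e_i^-(x)=|t_i-r_ix|.$$

Their affine pieces are pairwise distinct. Thus the set $Y$ of points of $I$ where two of them agree, or one vanishes, is finite. Since $W_1$ contains infinitely many values of $(z_n)$, we can choose one, $z^*\neq t_1$, such that

$$x^*=|z^*-t_1|/r_1\in(0,c)\setminus Y.$$

One function $e\in\{e_1^+,e_1^-\}$ satisfies $e(x^*)=z^*$, and none of the other $2N-1$ functions does.

From now on, $n$ runs through large indices with $z_n=z^*$, and constants do not depend on $n$. Let

$$E_n=[x^*-\delta_n/r_1,\ x^*+\delta_n/r_1]\subset(0,c).$$

For $x\in E_n$ we have $|e(x)-z^*|\le\delta_n$. By (a), the values at $x$ of the other $2N-1$ functions stay at a fixed positive distance from the support of $\eta_n$.

Formula (2.2) therefore shows that, for $x\in E_n$ and $z$ in that support, $K(r_ix,t_i,z)$ is bounded when $i\ge2$. It also shows that $K(r_1x,t_1,z)$ is at least a positive constant times $|z-e(x)|^{\alpha-1}$, for $z<e(x)$ if $e=e_1^+$, and for $z>e(x)$ if $e=e_1^-$. By (b) and (c), there is $c_0>0$ such that

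$$T_{t_1}\eta_n(r_1x)\ge c_0nB_n,\qquad 0\le T_{t_i}\eta_n(r_ix)\le C\quad(i\ge2),\qquad x\in E_n.\tag{5.1}$$

Next, $0\le f-\eta_n\le B_n+\rho_n$, where $\rho_n=\sum_{k>n}\eta_k$. By (2.4) and (c),

$$\int T_{t_i}\rho_n\,dm=\int\rho_n\,dm\le\delta_n.$$

The interval $E_n$ has length $2\delta_n/r_1$ and stays away from the origin. Hence the mean of $T_{t_i}(f-\eta_n)(r_ix)$ over $E_n$ is at most $B_n+C$. Together with (5.1), this gives

$$\frac1{|E_n|}\int_{E_n}|V|\,dx\ge\big(|w_1|c_0n-C\big)B_n\longrightarrow\infty.\qquad\square$$

**Theorem 5.2.** *Let $|\mu|<1/2$ and $p=1/\alpha$.*

*(i) For every perfect set $Z\subset I$, there is a nonuniversal $\sigma\in L^p_{\rm loc}(I)\setminus\pi_\mu$ with $\Sigma_\mu(\sigma)=Z$.*

*(ii) Let $h\ge0$ be nonincreasing and integrable on $(0,1)$, with $h\notin L^{p,1}(0,1)$. There is a nonuniversal $\sigma\notin\pi_\mu$, supported in $[1/2,1]$, such that $|\{|\sigma|>y\}|\le|\{h>y\}|$ for all $y>0$.*

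*Proof.* We construct the functions in Lemma 5.1 recursively. At step $n$, it suffices to find an admissible $\eta_n$ with support as close to $z_n$ as we wish, with integral as small as we wish, and with $U^\pm\eta_n(z_n)>nB_n$. Continuity of $U^\pm\eta_n$ then provides $\delta_n$.

(i) Fix $H>\alpha nB_n$. Given $N$, choose positive numbers $d_k^\pm$, for $1\le k\le N$, such that

$$z_n\pm d_k^\pm\in Z,\qquad d_1^\pm<1/n,\qquad d_{k+1}^\pm\le d_k^\pm/2.$$

Define

$$\eta_n=\frac HN\sum_{k=1}^N\Big[(d_k^+)^{-\alpha}1_{(z_n,\,z_n+d_k^+)}+(d_k^-)^{-\alpha}1_{(z_n-d_k^-,\,z_n)}\Big].$$

All the endpoints lie in $Z$, so $\eta_n$ is constant on each component of $I\setminus Z$. Also, $U^\pm\eta_n(z_n)=H/\alpha$.

Put $d_{N+1}^\pm=0$. Summing a geometric series, we get $\eta_n(z)\le C(H/N)(d_k^\pm)^{-\alpha}$ for $d_{k+1}^\pm<\pm(z-z_n)<d_k^\pm$. Since $\alpha p=1$,

$$\|\eta_n\|_{L^p}^p\le CH^pN^{1-p}.$$

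As $p>1$, a large $N$ gives both (c) and $\|\eta_n\|_{L^p}\le2^{-n}$. Thus $f\in L^p(I)$.

(ii) The hypothesis means that $\int_0^1h(v)v^{\alpha-1}dv=\infty$. Take $Z=[1/2,1]$, so that $z_n\in(1/2,1)$. Let

$$\eta_n(z)=h(2|z-z_n|)\quad\text{if }\varepsilon_n'<2|z-z_n|<\varepsilon_n,$$

and $\eta_n(z)=0$ otherwise. Starting from $\varepsilon_0'=1$, first choose $\varepsilon_n<\varepsilon_{n-1}'$ so small that the support lies in $Z$ and (a) and (c) hold for every $\varepsilon_n'$. Then choose $\varepsilon_n'>0$ so small that

$$U^\pm\eta_n(z_n)=2^{-\alpha}\int_{\varepsilon_n'}^{\varepsilon_n}h(v)v^{\alpha-1}dv>nB_n.$$

The function $\eta_n$ is equimeasurable with $h1_{(\varepsilon_n',\varepsilon_n)}$, and these intervals are disjoint. Since $0\le\sigma\le f$, we conclude that

$$|\{\sigma>y\}|\le\sum_n|\{\eta_n>y\}|\le|\{h>y\}|.\qquad\square$$

Thus, for $|\mu|<1/2$, the singular sets of nonpolynomial, nonuniversal activation functions are exactly the perfect sets. Part (i) also shows that the inequality $q>1/\alpha$ in Corollary 4.4 must be strict. By part (ii), every rearrangement invariant space on $(0,1)$ that is not contained in $L^{1/\alpha,1}$ contains a counterexample.

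## 6. Uniform approximation with prescribed centroids and widths

Call $R\subset I$ *thick* if no nonzero entire function of exponential type that is bounded on $\mathbb R$ vanishes on $R$. Only this definition is used in the proofs.

The Beurling–Malliavin theorem [16] gives its geometric meaning. A set $R$ is thick if, and only if, it has an accumulation point in $[0,\infty)$ or has infinite Beurling–Malliavin density. The latter means that, for every $d>0$, there are disjoint intervals $(a_k,b_k)\subset I$ with

$$\sum_k\frac{(b_k-a_k)^2}{1+a_k^2}=\infty,\qquad\#\big(R\cap(a_k,b_k)\big)\ge d\,(b_k-a_k).$$

For example, $\{k/\log(k+1):k\in\mathbb N\}$ is thick, while $\mathbb N$ is not.

We need three classical facts.

- **(F1)** Every closed, translation invariant subspace of the complex space $C(\mathbb R)$ is the closed span of the functions $y^ke^{i\zeta y}$, with $k\in\mathbb N_0$ and $\zeta\in\mathbb C$, that it contains (Schwartz [17]).
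- **(F2)** The Poisson operator $\mathcal PG(x)=\int G(xv)\,d\omega(v)$ is a bijection of the space of even functions in $C^\infty(\mathbb R)$ [18, 19].
- **(F3)** Every even entire function of exponential type that decreases rapidly on $\mathbb R$ has the form $\xi\mapsto\int\varphi(x)j(\xi x)\,dm(x)$, with $\varphi\in\mathcal D+i\mathcal D$ (the Paley–Wiener theorem for the Hankel transformation; see [19]).

**Lemma 6.1.** *Let $R$ be thick, let $\nu\neq0$ be a finite signed measure on $[0,c]$, and let $g\in C^\infty(\mathbb R)$ be even. If $\int T_tg(rx)\,d\nu(x)=0$ for all $t\ge0$ and $r\in R$, then $L^{n(\nu)}g=0$.*

*Proof.* For even continuous $G$,

$$T_t(\mathcal PG)(x)=\iint G(tw+xv)\,d\omega(v)\,d\omega(w).\tag{6.1}$$

Indeed, for $G(y)=\cos\xi y$ this is the product formula, and linear combinations of cosines approximate any such $G$ locally uniformly.

For $G\in C(\mathbb R)$ define

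$$\Lambda_rG(y)=\iint G(y+rxv)\,d\omega(v)\,d\nu(x).$$

Let $W$ be the common kernel of the operators $\Lambda_r$, $r\in R$. It is closed and translation invariant. Use (F2) to write $g=\mathcal PG$, with $G$ even and smooth. Then $\Lambda_rG$ is even and smooth, and $\mathcal P\Lambda_rG=0$ by (6.1). By (F2) again, $G\in W$.

Put $\Phi(\xi)=\int j(\xi x)\,d\nu(x)$ and $n=n(\nu)$. This even entire function vanishes to order exactly $2n$ at the origin, and $|\Phi(\xi)|\le\|\nu\|e^{c|\operatorname{Im}\xi|}$. We have

$$\Lambda_r\big(y^ke^{i\zeta y}\big)=(-i\partial_\zeta)^k\big[e^{i\zeta y}\Phi(r\zeta)\big].$$

So if $y^ke^{i\zeta y}\in W$, then $\Phi$ vanishes to order greater than $k$ at $r\zeta$ for every $r\in R$. Thickness excludes real $\zeta\ne0$.

Suppose that $\zeta$ is not real. As $\Phi$ is even, we may assume $\operatorname{Im}\zeta>0$. The set $R$ has no finite accumulation point, since $\Phi\not\equiv0$. The Blaschke condition for the bounded function $e^{ic\xi}\Phi(\xi)$ in the upper half-plane then gives $\sum_{r\in R}1/r<\infty$. But now

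$$\prod_{r\in R}\frac{\sin(\pi\xi/r)}{\pi\xi/r}$$

is entire of exponential type, is bounded on $\mathbb R$, equals one at the origin, and vanishes on $R$. This again contradicts thickness.

Thus $\zeta=0$ and $k<2n$. By (F1), $G$ is a polynomial of degree less than $2n$ (zero if $n=0$). Hence $g$ is an even polynomial of degree less than $2n$, and $L^ng=0$. □

**Theorem 6.2.** *Let $S,R\subset I$ be nonempty.*

*(i) The span of $\{\tau_s(\lambda_r\sigma):s\in S,\ r\in R\}$ is dense in $C_\mu$ for every $\sigma\in C_\mu\setminus\pi_\mu$ if, and only if, $S$ is dense in $I$ and $R$ is thick.*

*(ii) If $|I\setminus S|=0$ and $R$ is thick, then, for every $\sigma\in X_\mu\setminus\pi_\mu$, those functions $\tau_s(\lambda_r\sigma)$, with $s\in S$ and $r\in R$, that belong to $C_\mu$ span a dense subspace of $C_\mu$.*

*Proof.* We prove (ii) and the sufficiency in (i) together. If density fails, there is a compactly supported measure $\nu\neq0$ on $[0,\infty)$ such that (4.1) holds for every $r\in R$ and a.e. $t\in I$. In (ii) this follows from Lemma 3.2. In (i) it follows from the density of $S$ and the joint continuity of $T_tf(x)$, which is clear from (2.1).

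For $\varphi\in\mathcal D$, set $g(y)=\int f\,T_y\varphi\,dm$. Since $f$ is $m$-integrable on bounded sets, the properties of $T_y\varphi$ listed in Section 2 show that $g$ is even and smooth, and that

$$T_tg(y)=\int f\,T_y(T_t\varphi)\,dm=\int T_zf(y)\,T_t\varphi(z)\,dm(z).$$

By (2.5), Fubini's theorem and (4.1), $g$ satisfies the hypothesis of Lemma 6.1. Therefore

$$0=L^{n(\nu)}g(0)=\int f\,L^{n(\nu)}\varphi\,dm.$$

Lemma 4.2(ii) gives $\sigma\in\pi_\mu$, a contradiction.

We turn to the necessity in (i). Suppose that $R$ is not thick, and let $\Psi\not\equiv0$ be entire of exponential type, bounded on $\mathbb R$ and zero on $R$. Multiply $\Psi(\xi)\Psi(-\xi)$ by the Fourier transform of a nonzero member of $\mathcal D$, and apply (F3). Taking a real or imaginary part, we obtain a nonzero $\varphi\in\mathcal D$ with

$$\int\varphi(x)j(rx)\,dm(x)=0\qquad(r\in R).$$

For $f=j$ we have $T_tf(rx)=j(t)j(rx)$. Hence density fails for $\sigma=x^\alpha j\in C_\mu\setminus\pi_\mu$.

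Finally, suppose that $S$ misses an open interval $J\subset I$. If $\mu\notin\mathbb N_0$, take $f(x)=x^{2k-2\mu}$ with an integer $k>\mu$. If $\mu\in\mathbb N_0$, take $f(x)=x^2\log x$. In both cases $\sigma\in C_\mu\setminus\pi_\mu$, and (2.6) and its derivative in $\gamma$ show that $L^lf=0$ on $I$ for some $l$. The same equation then holds for every $\lambda_rf$.

Choose a nonzero $\varphi\in C_c^\infty(J)$. By uniqueness for linear differential equations, $L^l\varphi\ne0$. For $s\in S$, the function $T_s\varphi$ vanishes near the origin, so it lies in $C_c^\infty(I)$. Consequently,

$$\int T_s(\lambda_rf)\,L^l\varphi\,dm=\int(\lambda_rf)\,L^l(T_s\varphi)\,dm=0\qquad(s\in S,\ r\in I).$$

Since $T_s(\lambda_rf)(x)=T_{rs}f(rx)$, density fails again. □

## 7. Conclusions

Neither a.e. continuity nor local boundedness is needed for the UAP of RBFNNs of Hankel translates. For $\mu\ge1/2$, the universal activation functions are exactly the members of $L^1_{\rm loc}(I)\setminus\pi_\mu$. For $|\mu|<1/2$, we have found the optimal rearrangement invariant hypothesis and the optimal condition on the singular set. In that range we do not classify the individual functions with a perfect singular set: Theorem 5.2 gives nonuniversal ones, while any that violates (4.2) is universal. For every $\mu>-1/2$, thickness is the exact condition for a set of widths to serve all activation functions in $X_\mu\setminus\pi_\mu$.
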